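# A Noise Threshold and a Log-Normal Rate of Convergence for the BADODAB Adaptive Thermostat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior, at a fixed stepsize $h$, of BADODAB, the symmetric splitting of adaptive Langevin dynamics introduced by Leimkuhler and Shang. Whether the method has an invariant measure is decided by stochastic gradient descent (SGD) with learning rate $h^2/2$. If SGD is hotter than *half* the target temperature, the friction grows linearly forever and the method samples a stationary law of SGD. If SGD is colder than this, the method is ergodic, but never geometrically ergodic. From almost every initial state, its total variation distance from equilibrium after $n$ steps is $\exp(-(\beta\mu/(8h^2)+o(1))\log^2 n)$, where $\beta$ is the reciprocal temperature and $\mu$ the thermal mass. The constant does not depend on the potential, the dimension, or the noise. On $\mathbb R^d$ the sampled positions have log-normal tails, even for a Gaussian target with an exact gradient. The results allow nonconvex potentials, Gaussian or minibatch noise, and stepsizes up to the Verlet stability limit.

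## 1 Introduction

Adaptive thermostats sample a Gibbs distribution using forces that carry random errors of unknown size. They treat the friction as a dynamical variable, which is supposed to rise until it removes the heat produced by the errors. In continuous time this mechanism has two strong properties:

- it absorbs white noise of any constant amplitude;
- it relaxes to equilibrium exponentially fast.

In this article we ask whether these properties survive in the BADODAB method of Leimkuhler and Shang [1]. Neither does. We determine how much noise the method can absorb and how fast it converges.

### 1.1 Adaptive Thermostats

With unit masses and temperature $T=\beta^{-1}$, adaptive Langevin dynamics [2, 3] in dimension $d$ reads
$$
\mathrm dq=p\,\mathrm dt,\qquad
\mathrm dp=(\tilde F(q)-\xi p)\,\mathrm dt+\sigma_{\rm A}\,\mathrm dW,\qquad
\mathrm d\xi=\mu^{-1}(|p|^2-dT)\,\mathrm dt .
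$$
Here $\tilde F$ is a noisy version of $-\nabla U$, and $\sigma_{\rm A}>0$ is the amplitude of an artificial noise. If the force error is isotropic white noise, the invariant measure is the product of the Gibbs measure and a Gaussian in $\xi$ of variance $(\beta\mu)^{-1}$. Exponential convergence was proved by Herzog [4] with a Lyapunov function, and by Leimkuhler, Sachs, and Stoltz [5] with hypocoercivity.

### 1.2 Splitting Methods

BADODAB composes a force kick (B), a drift (A), an update of the friction (D), and an exact Ornstein–Uhlenbeck step (O). With the friction frozen it reduces to the BAOAB method, which is geometrically ergodic for smooth periodic potentials at small stepsizes [6] and samples the positions of a harmonic oscillator exactly [7].

Less is known when the friction adapts. The error analyses in [1, 8, 9] assume an invariant measure or suitable moment bounds for the numerical method, and then expand in the stepsize. Recent work on the stability of a related thermostat [10] is experimental. We are not aware of an earlier existence threshold, tail asymptotic, or exact convergence rate for BADODAB.

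### 1.3 Two Effects of a Finite Stepsize

The first effect occurs at large positive friction. The O step then erases the momentum, but the D step also sees the momentum just after the force kick, and no friction can reduce that contribution. The positions follow SGD, and the friction keeps growing if the kicks are too large. Theorem 1 locates the threshold.

The second effect occurs at negative friction. The friction reaches $-K$ with probability about $e^{-\beta\mu K^2/2}$, as in continuous time. A single O step then multiplies the momentum by $e^{hK}$, and the next D step raises the friction to about $e^{2hK}$. The friction can only fall by a bounded amount per step. An excursion lasting $n$ steps thus needs $K\approx(\log n)/(2h)$, which suggests the rate $\exp(-\kappa\log^2 n)$ with
$$
\kappa=\frac{\beta\mu}{8h^2}.
$$
Theorem 2 proves matching upper and lower bounds. This mechanism differs from the instability of explicit schemes with superlinear forces [11] and from the power laws caused by multiplicative noise in SGD [12].

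Our proofs borrow three general ideas. Averaging a drift over the limiting chain at infinity is a classical device [13]. The upper bound on the rate uses the criterion of Douc, Fort, Moulines, and Soulier [14]. The lower bound compares stationary and finite-time tails, as in Hairer [15] and Brešar and Mijatović [16].

Section 2 describes the Markov chain and the assumptions, and Section 3 collects estimates for the friction. The main theorems are in Section 4. Section 5 makes the threshold explicit in examples, and Section 6 concludes.

## 2 The BADODAB Method with a Noisy Gradient

### 2.1 The Markov Chain

Positions lie in $\mathbb R^d$ or in a flat torus. On $\mathbb R^d$ we put $\|q\|=|q|$. On the torus we put $\|q\|=0$ and lift paths to $\mathbb R^d$ when convenient. The noisy force is a measurable function $\tilde F(q,\omega)$, evaluated at i.i.d. samples $\omega_n$. Define
$$
\delta=h^2/2,\qquad G_\omega(q)=q+\delta\tilde F(q,\omega).
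$$
We assume the following throughout.

- **(A1)** Each $\tilde F(\cdot,\omega)$ is $L$-Lipschitz, and $h^2L<4$.
- **(A2)** There are $\rho\in(0,1)$ and $Z(\omega)\ge1$, with $\mathbb E e^{cZ^2}<\infty$ for some $c>0$, such that $\|G_\omega(q)\|\le\rho\|q\|+Z$ and $|\tilde F(q,\omega)|\le L\|q\|+Z$.
- **(A3)** There is a point $q_*$ such that $\mathbb P(|\tilde F(q_*,\omega)|\le\varepsilon)>0$ for every $\varepsilon>0$.

Given (A1), the other two assumptions hold on the torus for exact gradients, for additive Gaussian noise, and for finitely many minibatch potentials. For $q_*$, take a critical point of $U$ or of any one minibatch potential. The same is true on $\mathbb R^d$ if each potential is the sum of a strongly convex function with $L$-Lipschitz gradient and a function with bounded gradient.

As in [1], the force is evaluated once per step and shared by adjacent B steps. We observe the method just before the O step. Its state is $Y_n=(x_n,v_n,\eta_n)$, denoted $(q_{n+1/2},p_{n+1/3},\xi_{n+1/2})$ in [1], and it evolves by
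$$
\begin{aligned}
u_{n+1}&=e^{-h\eta_n}v_n+s(\eta_n)R_{n+1}, & q_{n+1}&=x_n+\tfrac h2u_{n+1},\\
v_{n+1}&=u_{n+1}+h\tilde F(q_{n+1},\omega_{n+1}), & x_{n+1}&=q_{n+1}+\tfrac h2v_{n+1},\\
\eta_{n+1}&=\eta_n+b\,(|u_{n+1}|^2+|v_{n+1}|^2)-a. &&
\end{aligned}\tag{1}
$$
The $R_n$ are independent standard Gaussian vectors, independent of the $\omega_n$, and
$$
a=\frac{hd}{\beta\mu},\qquad b=\frac h{2\mu},\qquad s(\eta)^2=\sigma_{\rm A}^2\int_0^he^{-2\eta t}\,\mathrm dt .
$$
The $q_n$ are the usual output positions. The friction at integer times satisfies $\eta_n-a/2\le\xi_{n+1}\le\eta_{n+1}+a/2$, so our growth and tail results for $\eta$ also hold for $\xi$.

We write $P$ for the transition kernel, $y=(x,v,\eta)$ for the initial state, and $\eta_\pm=\max(\pm\eta,0)$. Positive constants $c,C$ may change from line to line. The function $s$ is decreasing, and
$$
s(\eta)\le Ce^{h\eta_-},\qquad s(\eta)\le C\eta^{-1/2}\ \ (\eta>0),\qquad s(-K)\ge cK^{-1/2}e^{hK}\ \ (K\ge1).\tag{2}
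$$

### 2.2 The Infinite Friction Limit

Equations (1) give
$$
x_n=G_{\omega_n}(q_n)+\tfrac h2u_n,\qquad q_{n+1}=G_{\omega_n}(q_n)+\tfrac h2(u_n+u_{n+1}),\qquad n\ge1.\tag{3}
$$
Setting $u=0$ leaves SGD with learning rate $\delta$, whose kernel we call $Q$. By (A1) and (A2), $Q$ is Feller and has invariant probability measures, with uniformly bounded moments of each order. For such a measure $\nu$, define its *temperature* by
$$
T(\nu)=\frac{h^2}{4d}\int f\,\mathrm d\nu,\qquad f(q)=\mathbb E|\tilde F(q,\omega)|^2 .
$$
Let $T_-$ and $T_+$ be the infimum and supremum of $T(\nu)$. We make three observations.

(i) On $\mathbb R^d$, if $\mathbb E\tilde F=-\nabla U$, stationarity of $\mathbb E|q|^2$ gives $T(\nu)=d^{-1}\int q\cdot\nabla U\,\mathrm d\nu$, an identity due to Yaida [17]. Under the Gibbs measure the right side equals $T$, which explains the name.

(ii) We have $T_-=T_+$ whenever SGD has a unique invariant measure. This covers nondegenerate Gaussian noise and strongly convex minibatch potentials.

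(iii) If $u=0$ and $q$ has law $\nu$, the mean increment of the friction is
$$
bh^2\int f\,\mathrm d\nu-a=\frac{2hd}{\mu}\Big(T(\nu)-\frac T2\Big).
$$
We denote its extreme values by $g_\pm=(2hd/\mu)(T_\pm-T/2)$.

## 3 Estimates for the Friction Variable

### 3.1 Negative Friction

**Lemma 1.** *For $0<\theta<\beta\mu/2$, the function $W_\theta=\exp(\theta\eta_-^2)$ satisfies $PW_\theta\le\frac12W_\theta+C_\theta$.*

*Proof.* Let $\eta=-K$ with $K\ge\max(1,a)$. If $b|u_1|^2\ge2a$, then $(\eta_1)_-\le K-a$. Otherwise $(\eta_1)_-\le K+a$. Since $u_1$ is Gaussian with covariance $s(-K)^2I$, the second case has probability at most $CK^{d/2}e^{-dhK}$, whatever the mean of $u_1$. Hence
$$
\frac{PW_\theta}{W_\theta}\le e^{\theta a^2}\Big(e^{-2\theta aK}+CK^{d/2}e^{(2\theta a-dh)K}\Big).
$$
This tends to zero as $K\to\infty$, because $2\theta a<\beta\mu a=dh$. On any half-line $\{\eta\ge-K_0\}$, the function $PW_\theta$ is bounded. $\square$

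The momentum $v$ may be very large, but then so is the friction. The useful variable is the damped momentum $w=e^{-h\eta}v$. Put
$$
H(y)=\|x\|^2+|w|^2,\qquad X_j=Z(\omega_j)+|R_j| .
$$

**Lemma 2.** *We have $|w_{n+1}|\le Ce^{-h\eta_n}$. Moreover, for $N\ge1$ and $m=\exp(h(\eta-aN)_-)$,*
$$
H(Y_N)\le C\rho^{2N}H(y)+m^2D_N,\qquad |\eta_N-\eta|\le CH(y)+Nm^2D_N,\tag{4}
$$
*where $D_N=C\sum_{j=1}^N(N^{-1}+\rho^{N-j})X_j^2\ge1$ and $C$ does not depend on $N$ or $y$.*

*Proof.* Since $\eta_{n+1}\ge\eta_n-a+b|v_{n+1}|^2$,
$$
|w_{n+1}|\le e^{ha}e^{-h\eta_n}\sup_{r\ge0}re^{-hbr^2}.
$$
For $k\le N$ we have $e^{h(\eta_k)_-}\le m$. With (2), this gives $|w_N|\le Cm$ and
$$
|u_k|\le|w|\mathbf 1_{\{k=1\}}+CmX_k,\qquad 1\le k\le N.
$$
By (1), (3), and (A2),
$$
\|x_k\|\le\rho\|x_{k-1}\|+h|u_k|+X_k,\qquad |v_k|\le C(\|x_{k-1}\|+|u_k|+X_k).
$$
Iteration and the Cauchy–Schwarz inequality yield
$$
\|x_k\|^2\le C\rho^{2k}H(y)+Cm^2\sum_{j\le k}\rho^{k-j}X_j^2 .
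$$
Taking $k=N$ gives the first bound in (4). Summing the increments of $\eta$ gives the second. $\square$

Each $D_N$ has a finite exponential moment, and $\bar D=\sup_N\mathbb ED_N<\infty$. Note that $m=1$ when $\eta\ge aN$.

### 3.2 Large Positive Friction

One estimate serves on both sides of the threshold.

**Lemma 3.** *Put $\varsigma=1$ if $T_+<T/2$, and $\varsigma=-1$ if $T_->T/2$. There are an integer $N$ and positive numbers $\varepsilon_0,\gamma,\lambda,\Lambda$ such that*
$$
\zeta=\varsigma\,\eta_+/N+\varepsilon_0H
$$
*has the following properties, with $D=D_N$.*

(i) *For every $y$, we have $H(Y_N)\le\frac14H(y)+m^2D$ and $\zeta(Y_N)-\zeta(y)\le-\frac12\varepsilon_0H(y)+2m^2D$.*

(ii) *Let $\Phi$ be increasing and $C^2$, with $|\Phi''|\le\lambda\Phi'$, on an interval that is unbounded above and contains the range of $\zeta$. Then*
$$
P^N(\Phi\circ\zeta)\le\Phi(\zeta)-\tfrac\gamma2\Phi'(\zeta)\qquad\text{on }\{\eta\ge\Lambda\}.
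$$

*Proof.* Let $g=-g_+$ if $\varsigma=1$ and $g=g_-$ if $\varsigma=-1$, so that $g>0$. Fix
$$
\varepsilon_0=\min\{1,g/(4\bar D)\},\qquad M=2(2\bar D+g)/\varepsilon_0,\qquad\gamma=g/4 .
$$
Part (i) follows from (4) once $C\rho^{2N}\le1/4$ and $C/N\le\varepsilon_0/4$.

For (ii), we choose $N$ and $\Lambda\ge aN$ so that, whenever $\eta\ge\Lambda$, there is a random variable $\Delta$ with
$$
\zeta(Y_N)-\zeta(y)\le\Delta,\qquad\mathbb E\Delta\le-\gamma,\qquad|\Delta|\le C_*+2D,\tag{5}
$$
where $C_*$ does not depend on $y$. If $H(y)\ge M$, part (i) shows that $\Delta=-\varepsilon_0M/2+2D$ works. If $H(y)\le M$, take
$$
\Delta=\varsigma(\eta_N-\eta)/N+\varepsilon_0(C\rho^{2N}M+D).
$$
The first and third requirements follow from (4). The second follows, for large $N$, if
$$
\varsigma\,\mathbb E(\eta_N-\eta)/N\le-3g/4.\tag{6}
$$

To prove (6), first fix $N$ and let $\eta\to\infty$. By (2) and Lemma 2, $u_1-w\to0$ and $u_2,\dots,u_N\to0$ in $L^2$, uniformly on $\{H\le M\}$. By (3) and (A1), $q_2,\dots,q_N$ are then uniformly close in $L^2$ to the SGD iterates
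$$
\hat q_2=G_{\omega_1}(x+\tfrac h2w)+\tfrac h2w,\qquad\hat q_{k+1}=G_{\omega_k}(\hat q_k).
$$
Thus, up to an error that vanishes uniformly as $\eta\to\infty$, the quantity $\mathbb E(\eta_N-\eta)/N$ equals
$$
\frac{bh^2}N\sum_{k=2}^N\mathbb Ef(\hat q_k)-a+O_M(N^{-1}).\tag{7}
$$

By (A2), $\mathbb E\|\hat q_k\|^4\le C_M$ for all $k$. Consider any sequence $N\to\infty$, with arbitrary initial points in $\{H\le M\}$. The averaged laws of $\hat q_2,\dots,\hat q_N$ are tight, and the continuous function $f\le C(1+\|q\|^2)$ is uniformly integrable under them. Their limit points are invariant, since $Q$ is Feller. All limit points of (7) therefore lie in $[g_-,g_+]$. Choosing $N$ large and then $\Lambda$ large proves (6), and hence (5).

Finally, choose $\lambda$ so small that $\lambda\,\mathbb E[(C_*+2D)^2e^{\lambda(C_*+2D)}]\le\gamma$. The hypothesis on $\Phi$ gives $\Phi'(t+r)\le e^{\lambda|r|}\Phi'(t)$. By Taylor's formula,
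$$
\Phi(\zeta(Y_N))\le\Phi(\zeta+\Delta)\le\Phi(\zeta)+\Phi'(\zeta)\big(\Delta+\tfrac\lambda2\Delta^2e^{\lambda|\Delta|}\big).
$$
Taking expectations proves (ii). $\square$

### 3.3 Quiet Paths

Since $\delta L<2$, the map $\Psi_\omega(q)=2q+\delta\tilde F(q,\omega)$ is a bi-Lipschitz bijection of $\mathbb R^d$, uniformly in $\omega$. Equations (1) give
$$
q_k=\Psi_{\omega_k}^{-1}(x_{k-1}+x_k),\qquad u_k=\tfrac2h(q_k-x_{k-1}),\qquad v_k=\tfrac2h(x_k-q_k).\tag{8}
$$
Given $x_{k-1}$ and $\omega_k$, the position $x_k$ is therefore a bi-Lipschitz image of the Gaussian vector $u_k$. We may use the positions as control variables.

Call $\omega$ *$\varepsilon$-quiet* if $|\tilde F(q_*,\omega)|\le\varepsilon$, and let $B_\varepsilon$ be the closed ball of radius $\varepsilon$ about $q_*$. If $\omega_k$ is $\varepsilon$-quiet and $x_{k-1},x_k\in B_\varepsilon$, then (8) gives $|q_k-q_*|\le C\varepsilon$. Hence
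$$
|u_k|,|v_k|\le C_0\varepsilon,\qquad-a\le\eta_k-\eta_{k-1}\le-a+C\varepsilon^2.\tag{9}
$$

**Lemma 4.** *For compact sets of states $\mathcal K,\mathcal K'$, there is $n_0$ such that, for each $n\ge n_0$ and some $c_n>0$,*
$$
P^n(y,A)\ge c_n\operatorname{Leb}(A\cap\mathcal K')\qquad\text{for all }y\in\mathcal K\text{ and all Borel sets }A.
$$

*Proof.* Fix $\varepsilon$ so that $C\varepsilon^2\le a/2$ in (9), and take $n\ge5$. Condition on $\omega_1,\dots,\omega_n$, all $\varepsilon$-quiet. This event has positive probability by (A3), and the bounds below are uniform on it by (A1). The conditional density of $(x_1,\dots,x_n)$ is bounded below on bounded sets, by (8).

Replace $(x_{n-1},x_n)$ by $(x_n,v_n)$, using $x_{n-1}=\Psi_{\omega_n}(x_n-\frac h2v_n)-x_n$. This change of variables is bi-Lipschitz. Restrict $(x_n,v_n)$ to the projection of $\mathcal K'$, and $x_1,x_3,\dots,x_{n-2}$ to $B_\varepsilon$. Write $x_2=q_*+z+te_1$, where $e_1$ is a coordinate vector, $z\perp e_1$, $|z|\le\varepsilon$, and $0\le t\le t_n$.

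With the other variables fixed, $\eta_n$ is a Lipschitz function of $t$. At $t=0$, (9) gives $\eta_n\le C_{\mathcal K,\mathcal K'}-an/2$. For large $n$ this lies below all friction values in $\mathcal K'$. Since $x_2-x_1=\frac h2(u_2+v_2)$, we also have
$$
\eta_n\ge\eta-an+2bh^{-2}|x_2-x_1|^2 .
$$
At $t=t_n$ this lies above all friction values in $\mathcal K'$, if $t_n$ is large.

For a Lipschitz function $\ell$ of one variable, a Borel subset $J$ of its range satisfies $\operatorname{Leb}(\ell^{-1}J)\ge\operatorname{Leb}(J)/\operatorname{Lip}(\ell)$. Apply this in $t$, and integrate over the other variables. $\square$

Thus every power of $P$ is Lebesgue-irreducible and aperiodic, and compact sets are small. Every Lebesgue-positive set has positive measure under any invariant probability measure.

## 4 Long-Time Behavior

### 4.1 Runaway of the Friction

**Theorem 1.** *Suppose that $T_->T/2$. From every initial state, almost surely,*
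$$
0<\frac{2hd}\mu\Big(T_--\frac T2\Big)\le\liminf_{n\to\infty}\frac{\eta_n}n\le\limsup_{n\to\infty}\frac{\eta_n}n\le\frac{2hd}\mu\Big(T_+-\frac T2\Big).
$$
*Almost surely, the empirical measures of $q_1,\dots,q_n$ are tight and all their limit points are invariant measures of SGD. The chain has no invariant probability measure.*

*Proof.* Let $E=\{\liminf\eta_n/n>0\}$. We first show that $\mathbb P_y(E)=1$.

Apply Lemma 3 with $\varsigma=-1$ and $\Phi(t)=e^{\lambda t}$, and let $\tau=\inf\{j:\eta_{jN}<\Lambda\}$. The process
$$
\exp\big(\lambda\zeta(Y_{(j\wedge\tau)N})+\lambda\gamma(j\wedge\tau)/2\big)
$$
is a nonnegative supermartingale. Since $\zeta\ge-\eta_+/N$, it follows that
$$
\mathbb P_y(\tau<\infty)\le e^{\lambda(\zeta(y)+\Lambda/N)}.
$$
The supermartingale is almost surely bounded, so on $\{\tau=\infty\}$ the sequence $\eta_{jN}$ grows at least linearly. As the friction falls by at most $a$ per step, $E$ then occurs.

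For each $M\ge1$, we conclude that $\mathbb P_y(E)\ge1/2$ when $H(y)\le M$ and $\eta$ exceeds some level $\Lambda_M$. The rest of the set $S_M=\{H\le M,\ \eta\ge-M\}$ is bounded. Lemma 4 therefore gives $\inf_{S_M}\mathbb P_y(E)>0$.

Lemmas 1 and 3(i) show that $\sup_j\mathbb E_y(H+W_\theta)(Y_{jN})<\infty$. By Fatou's lemma, almost every path visits some $S_M$ infinitely often. The event $E$ is shift invariant, so Lévy's zero–one law gives $\mathbb P_{Y_n}(E)\to\mathbf 1_E$. Hence $\mathbb P_y(E)=1$, which excludes an invariant probability measure.

Since $|R_n|=O(\sqrt{\log n})$ almost surely, (2) and Lemma 2 now give $u_n\to0$. By (3),
$$
q_{n+1}=G_{\omega_n}(q_n)+o(1).
$$
Assumption (A2) and the strong law for $Z^4$ show that $n^{-1}\sum_{k\le n}\|q_k\|^4$ is almost surely bounded. This gives tightness.

For bounded Lipschitz $\chi$, apply the martingale strong law to $\chi(G_{\omega_k}(q_k))-Q\chi(q_k)$. It yields $n^{-1}\sum_{k\le n}(\chi-Q\chi)(q_k)\to0$. Using a countable determining family of such $\chi$, we see that all limit points are $Q$-invariant.

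The martingale differences $|\tilde F(q_k,\omega_k)|^2-f(q_k)$ have conditional variances at most $C(1+\|q_k\|^4)$, so their averages also tend to zero. Therefore
$$
\frac{\eta_n}n=\frac{bh^2}n\sum_{k\le n}f(q_k)-a+o(1).
$$
The fourth moment bound makes $f$ uniformly integrable under the empirical measures. All limit points of $\eta_n/n$ thus lie in $[g_-,g_+]$. $\square$

The invariant measures of SGD do not depend on $\beta$, $\mu$, or $\sigma_{\rm A}$. Above the threshold, the thermostat has lost control of the sampled temperature.

### 4.2 Rate of Convergence

We use the following result [14, Proposition 2.5]. Let $\Pi$ be an irreducible aperiodic kernel, and let $V\ge1$ be finite. Suppose that
$$
\Pi V+\phi(V)\le V+C\mathbf 1_{\mathcal K},\tag{10}
$$
where $\mathcal K$ is small and $\phi:[1,\infty)\to(0,\infty)$ is concave, nondecreasing, and differentiable, with $\phi'(t)\to0$. Put $I(t)=\int_1^t\mathrm dr/\phi(r)$. Then $\Pi$ has an invariant probability measure $\pi$, and for every $y$,
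$$
\phi(I^{-1}(n))\,\|\Pi^n(y,\cdot)-\pi\|_{\rm TV}\to0 .
$$
We also use the fact that an inequality $\Pi V+V'\le V+C$, with $V$ finite and $V,V'\ge0$, implies $\int V'\,\mathrm d\pi\le C$ [18, Theorem 14.3.7].

**Theorem 2.** *Suppose that $T_+<T/2$, and let $\kappa=\beta\mu/(8h^2)$. The chain has a unique invariant probability measure $\pi$, with the following properties.*

(i) *For every initial state $y$,*
$$
\limsup_{n\to\infty}\frac{\log\|P^n(y,\cdot)-\pi\|_{\rm TV}}{\log^2n}\le-\kappa .
$$
*For Lebesgue-almost every $y$, the limit exists and equals $-\kappa$. In particular, the chain is not geometrically ergodic.*

(ii) *As $t\to\infty$,*
$$
\log\pi(\eta<-t)\sim-\tfrac12\beta\mu t^2,\qquad\log\pi(\eta>t)\sim-\kappa\log^2t .
$$
*On $\mathbb R^d$, the stationary positions satisfy $\log\mathbb P_\pi(|q_1|>t)\sim-4\kappa\log^2t$.*

*Proof.* **Step 1: a Lyapunov function.** Fix $0<\alpha<\kappa$ and $\theta$ with $4h^2\alpha<\theta<\beta\mu/2$. Use Lemma 3 with $\varsigma=1$, and put
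$$
\Phi(t)=\exp(\alpha\log^2t),\qquad\bar\zeta=t_0+\zeta .
$$
Choose $t_0\ge e$ so large that $|\Phi''(t)|\le\lambda\Phi'(t)$ and $\Phi(3t/4)\le\Phi(t)/2$ for $t\ge t_0$. On $\{\eta\ge\Lambda\}$, Lemma 3(ii) gives
$$
P^N\Phi(\bar\zeta)\le\Phi(\bar\zeta)-\alpha\gamma\,\Phi(\bar\zeta)/\bar\zeta .
$$
On $\{\eta<\Lambda\}$, Lemma 3(i) gives, for some $C_1\ge1$,
$$
\bar\zeta(Y_N)\le\tfrac12\bar\zeta(y)+C_1e^{2h\eta_-}D\le\max\big\{\tfrac34\bar\zeta(y),\ 3C_1e^{2h\eta_-}D\big\}.
$$
Because $4h^2\alpha<\theta$,
$$
\Phi(3C_1e^{2h\eta_-}D)=\exp\big(\alpha(2h\eta_-+\log(3C_1D))^2\big)\le W_\theta(y)\exp\big(C\log^2(3C_1D)\big).
$$
The last factor has finite mean. Hence $P^N\Phi(\bar\zeta)\le\frac12\Phi(\bar\zeta)+C_2W_\theta$ on $\{\eta<\Lambda\}$.

Set $V=\Phi(\bar\zeta)+4C_2W_\theta$. Combining the two regions with Lemma 1, we obtain everywhere
$$
P^NV\le V-c\big(\Phi(\bar\zeta)/\bar\zeta+W_\theta\big)+C.\tag{11}
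$$
The sublevel sets of $V$ are compact, since they bound $|\eta|$, $\|x\|$, and $|w|$.

**Step 2: upper bounds.** For large $t$, the function $\psi(t)=t\exp(-\sqrt{(\log t)/\alpha})$ is increasing and concave, and $\psi'(t)\to0$. Since $V\ge\Phi(\bar\zeta)$,
$$
\psi(V)\le V/\bar\zeta\le\Phi(\bar\zeta)/\bar\zeta+4C_2W_\theta .
$$
Let $\phi$ be a small multiple of $\psi$ for large $t$, continued down to $t=1$ along a tangent line. It is positive because $\psi'(t)<\psi(t)/t$. Then (11) implies (10) for $\Pi=P^N$ and a compact set $\mathcal K$, which is small by Lemma 4.

For large $t$ we have $I(t)\le C(\log t)\exp(\sqrt{(\log t)/\alpha})$ and $\log\phi(t)\sim\log t$. Therefore
$$
\log\phi(I^{-1}(n))\ge(\alpha-o(1))\log^2n .
$$
The cited result gives convergence of $P^{Nn}(y,\cdot)$ to $\pi$ at this rate, for every $y$. So $\pi$ is the only invariant probability measure of $P^N$. Since $\pi P$ is another, $\pi P=\pi$. The distance to $\pi$ is nonincreasing in time, and letting $\alpha\uparrow\kappa$ proves the upper bound in (i).

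By (11), both $\Phi(\bar\zeta)/\bar\zeta$ and $W_\theta$ are $\pi$-integrable. Markov's inequality gives
$$
\pi(\bar\zeta>t)\le Ct\,e^{-\alpha\log^2t},\qquad\pi(\eta<-t)\le Ce^{-\theta t^2}
$$
for large $t$. Now $\eta\le N\bar\zeta$, and on $\mathbb R^d$,
$$
|q_1|\le C\bar\zeta^{1/2}+Ce^{h\eta_-}|R_1| .
$$
For the last term, treat separately the events $e^{h\eta_-}>t^{1-\iota}$ and $|R_1|>ct^\iota$, with $\iota>0$ small. Letting $\iota\downarrow0$, $\alpha\uparrow\kappa$, and $\theta\uparrow\beta\mu/2$ proves all upper bounds in (ii).

**Step 3: the negative tail.** Fix a small $\varepsilon>0$. Suppose that
$$
x_{k-1}\in B_\varepsilon,\qquad|v_{k-1}|\le C_0\varepsilon,\qquad\eta_{k-1}=-K\le-1.\tag{12}
$$
On $\{|u|\le C_0\varepsilon\}$, the conditional density of $u_k$ is at least
$$
(2\pi s(-K)^2)^{-d/2}\exp\Big(-\frac{(2C_0\varepsilon e^{hK})^2}{2s(-K)^2}\Big)\ge c\,e^{-(dh+C\varepsilon^2)K},
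$$
by (2). In view of (8) and (9), the conditional probability that $\omega_k$ is $\varepsilon$-quiet and $x_k\in B_\varepsilon$ is at least $c_\varepsilon e^{-(dh+C\varepsilon^2)K}$. On that event, (12) holds at time $k$, with $K$ increased by an amount in $[a-C\varepsilon^2,a]$.

The states satisfying (12) with $K\le2$ form a set $S$ with $\pi(S)>0$, by Lemma 4. Start the stationary chain and require it to begin in $S$ and make $n=\lceil t/(a-C\varepsilon^2)\rceil$ such steps. This gives
$$
\pi(\eta<-t)\ge\pi(S)\,c_\varepsilon^n\exp\big(-(dh+C\varepsilon^2)(2n+an^2/2)\big).
$$
Let $t\to\infty$ and then $\varepsilon\to0$. Since $dh/(2a)=\beta\mu/2$, the first asymptotic in (ii) follows.

**Step 4: the log-normal tails.** Given a state with $\eta=-K$, the vector $u_1$ is Gaussian with covariance $s(-K)^2I$. On $\mathbb R^d$, so is $2q_1/h$. For a small fixed $c$, each of the events $|u_1|\ge cs(-K)$ and $|q_1|\ge cs(-K)$ has probability at least $1/2$, whatever the means.

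Fix $\iota\in(0,h)$. For large $K$, by (2), the first event implies
$$
\eta_1\ge-K-a+bc^2s(-K)^2\ge e^{(2h-\iota)K},
$$
and the second implies $|q_1|\ge e^{(h-\iota)K}$. By stationarity, for large $t$,
$$
\pi(\eta>t)\ge\tfrac12\pi\Big(\eta<-\frac{\log t}{2h-\iota}\Big),\qquad
\mathbb P_\pi(|q_1|>t)\ge\tfrac12\pi\Big(\eta<-\frac{\log t}{h-\iota}\Big).
$$
Step 3 and the limit $\iota\downarrow0$ complete the proof of (ii).

**Step 5: the lower bound on the distance.** Write $\Gamma(t)=\pi(\eta>t)$ and $n=2^j$. For large $j$, there is $t_j\in\{an,2an,\dots,j^5an\}$ such that
$$
\Gamma(t_j)-\Gamma(t_j+an)\le j^{-2}\Gamma(t_j).
$$
Otherwise $\Gamma((j^5+1)an)\le(1-j^{-2})^{j^5}\le e^{-j^3}$, whereas (ii) shows that this probability is $e^{-O(j^2)}$.

In stationarity, crossing a level upward is as likely as crossing it downward. The friction falls by at most $an$ in $n$ steps, so
$$
\mathbb P_\pi(\eta_0\le t_j<\eta_n)=\mathbb P_\pi(\eta_n\le t_j<\eta_0)\le\pi(t_j<\eta\le t_j+an)\le j^{-2}\Gamma(t_j).
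$$
By Markov's inequality, the set of states $y$ with $\eta\le t_j$ and $\mathbb P_y(\eta_n>t_j)\ge\Gamma(t_j)/2$ has $\pi$-measure at most $2j^{-2}$. Since $t_j\to\infty$, the Borel–Cantelli lemma shows that for $\pi$-almost every $y$ and all large $j$,
$$
\|P^{2^j}(y,\cdot)-\pi\|_{\rm TV}\ge\tfrac12\Gamma(t_j)=\exp\big(-(\kappa+o(1))\log^2(2^j)\big).
$$
Monotonicity of the distance covers the intermediate times. Sets that are $\pi$-null are Lebesgue-null, by Lemma 4, which completes the proof of (i). $\square$

### 4.3 The BAODOAB Ordering

Leimkuhler and Shang found superconvergence for two orderings, BADODAB and BAODOAB. In the second, the D step only sees a momentum that has already been damped. This removes the threshold.

**Proposition 1.** *Under (A1) and (A2), at every noise level, BAODOAB has a unique invariant probability measure and converges to it in total variation from every state.*

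*Proof.* Observe the method after the first A step, and let $\tilde s$ be $s$ with $h$ replaced by $h/2$. One step is
$$
z=e^{-h\eta/2}v+\tilde s(\eta)R,\qquad\eta'=\eta+2b|z|^2-a,\qquad u=e^{-h\eta'/2}z+\tilde s(\eta')R',
$$
followed by the updates of $q,v,x$ in (1). Let $P$ now denote this kernel. The proofs of Lemmas 1 and 2 give $PW_\theta\le\frac12W_\theta+C$ for $\theta<\beta\mu/4$, and $|u|\le Ce^{h\eta_-/2}(1+|R'|)$. With $J=e^{-h\eta}|v|^2$, it follows that
$$
\begin{aligned}
P\eta_+&\le(\eta-a)_++2bJ+2bd\,\tilde s(\eta)^2,\\
PJ&\le Ce^{-h\eta}(\|x\|^2+e^{h\eta_-}),\\
P\|x\|^4&\le\rho\|x\|^4+Ce^{2h\eta_-}.
\end{aligned}
$$
Put $V=\eta_++3bJ+\varepsilon\|x\|^4+W_\theta$. Young's inequality gives
$$
PV-V\le-bJ-\tfrac12\varepsilon(1-\rho)\|x\|^4+r(\eta),
$$
where $r$ is locally bounded and tends to $-\infty$ as $\eta\to-\infty$. Since $PW_\theta=W_\theta$ for $\eta\ge a$, we may also take $\limsup_{\eta\to\infty}r(\eta)\le-a+C\varepsilon$. For small $\varepsilon$, therefore, $PV\le V-a/2$ outside a compact set.

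The conclusion of Lemma 4 also holds. Condition on $\omega_1,\dots,\omega_n$ with $Z(\omega_k)$ below a fixed large constant. The variables $(z_k,u_k)_{k\le n}$ have a density bounded below on bounded sets. The pair $(x_n,v_n)$ depends only on the $u_k$, and is controlled through (8) as before. The friction $\eta_n$ depends only on the $z_k$. It is controlled by keeping all of them small except one, which plays the role of $x_2$. Foster's criterion [18, Theorem 13.0.1] completes the proof. $\square$

This is a statement about stability only. It does not assert that BAODOAB is accurate when the noise is large.

## 5 Applications

The threshold can be bracketed without knowing the invariant measures of SGD.

**Proposition 2.** *Suppose that $\mathbb E\tilde F=-\nabla U$, with $U$ periodic in the case of the torus, and that $d\sigma_-^2\le\mathbb E|\tilde F+\nabla U|^2\le d\sigma_+^2$ everywhere. Then*
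$$
\frac{h^2\sigma_-^2}4\le T_-\le T_+\le\frac{h^2\sigma_+^2}{4-h^2L}.
$$
*Hence BADODAB runs away if $\beta h^2\sigma_-^2>2$, and it is ergodic with the rate of Theorem 2 if $h^2(2\beta\sigma_+^2+L)<4$.*

*Proof.* We have $|\nabla U|^2+d\sigma_-^2\le f\le|\nabla U|^2+d\sigma_+^2$, which gives the lower bound. Since $\nabla U$ is $L$-Lipschitz,
$$
QU\le U-\delta|\nabla U|^2+\tfrac12\delta^2Lf .
$$
Integration against an invariant measure $\nu$ gives $\int|\nabla U|^2\,\mathrm d\nu\le\frac14h^2L\int f\,\mathrm d\nu$. Thus $(1-h^2L/4)\int f\,\mathrm d\nu\le d\sigma_+^2$. $\square$

### 5.1 Molecular Systems

With an exact gradient, $T_+=0$. For a smooth periodic potential, Theorem 2 then applies at every stepsize with $h^2L<4$ and for all $\mu,\sigma_{\rm A}>0$. BADODAB is ergodic throughout this range, and nowhere in it is it geometrically ergodic.

Theorem 2 also applies to the harmonic oscillator on $\mathbb R^d$. There BAOAB has exactly the Gaussian position marginal [7], whereas under BADODAB $|q|$ has no finite exponential moment.

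For customary parameters $\kappa$ is large; for example, $\beta=1$, $\mu=10$, and $h=0.1$ give $\kappa=125$. The log-normal behavior then concerns extremely rare events. The exponent is of order one when $\beta\mu$ is comparable to $h^2$.

### 5.2 Bayesian Inference

The noise threshold, by contrast, is reached at ordinary parameters. For a one-dimensional Gaussian target with $U''=L$ and noise of constant variance $\sigma^2$, the upper bound in Proposition 2 is an equality for every $\nu$. The critical stepsize is therefore
$$
h_c=\frac2{\sqrt{2\beta\sigma^2+L}} .
$$
The test problem in [1, Section 4.2] estimates a normal mean from 100 observations, using minibatches of 10. It has $\beta=1$, $L=100$, and $\sigma^2\approx990$. This gives $h_c\approx0.044$, well below the Verlet limit $0.2$. The good agreement reported there at $h=0.03$ lies on the ergodic side.

For $h_c<h<0.2$, Theorem 1 and its fourth moment bound show that the sample variance converges to $h^2\sigma^2/(L(4-h^2L))$. Just above $h_c$, this is half the posterior variance. The sample mean still converges to the exact posterior mean, and the positions do not blow up. A test based on the mean cannot detect the failure, but a plot of the friction will.

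## 6 Conclusions

We have shown that BADODAB has an equilibrium when SGD with learning rate $h^2/2$ is colder than half the target temperature, and degenerates into SGD when it is hotter. On the ergodic side, the rate of convergence and the upper tail of the friction are log-normal, with the single constant $\beta\mu/(8h^2)$. Exchanging the D and O steps removes the threshold.

We have not treated the range $T_-\le T/2\le T_+$, which reduces to the critical case itself when SGD has a unique invariant measure. The lower bound in Theorem 2(i) is proved for almost every initial state, and we do not know whether there are exceptional states. Singular potentials fall outside our assumptions.
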